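# A sharp $n^{-1/4}$ threshold for the outcome model under a monotone single-index propensity score: polynomial-time estimation of a mean, assuming LWE is hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone single-index model for the propensity score spares the analyst the choice of a link function. We ask how accurate the working model for the outcome must then be if the mean response is to be estimated at the root-$n$ rate. We assume bounded outcomes, strict overlap and $d$ covariates recorded to $b$ bits, and we allow error bounds to depend polynomially on $d$ and $b$. Let the working model have $L_2$ error at most $n^{-a}$. With unlimited computation, the root-$n$ rate needs no working model. In time polynomial in $(n,d,b)$, an augmented inverse weighting estimator attains it whenever $a>1/4$. Our main result is the converse. If learning with errors (LWE) is hard and $a<1/4$, no polynomial-time estimator has a worst-case rate polynomially faster than $n^{-2(1+a)/5}$, which is slower than $n^{-1/2}$. This holds even when $d$ and $b$ are bounded by an arbitrarily small power of $n$. In this model the familiar $n^{-1/4}$ rule is therefore statistically unnecessary but computationally sharp.

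**Keywords:** Causal inference; Computational lower bound; Inverse weighting; Learning with errors; Missing data; Single-index model.

## 1. Introduction

Suppose that a response $Y$ is recorded only when an indicator $\Delta$ equals one, and that $Y$ and $\Delta$ are independent given covariates $X$. From $n$ independent copies of $(X,\Delta,\Delta Y)$ we wish to estimate $\mu=E(Y)$. Write $\pi(x)=P(\Delta=1\mid X=x)$ for the propensity score and $\psi(x)=E(Y\mid X=x)$ for the outcome regression.

The augmented inverse weighting estimator (AIWE; [1]) combines estimates of $\pi$ and $\psi$. Its bias is controlled by the product of their errors, which leads to the rule that both should converge faster than $n^{-1/4}$ [2]. The rule can be relaxed when more is known about $\pi$. If $\pi$ is known, or follows a logistic model, inverse weighting is root-$n$ consistent however complicated $\psi$ may be [1, 3].

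Qin, Yu, Li, Liu and Chen [4] proposed the model

$$\pi(x)=\theta(x^T\beta),\qquad \theta\text{ unknown and nondecreasing}. \tag{1}$$

Here any user-chosen transformation of the covariates is absorbed into $x$. They showed that the maximum likelihood estimator of $\pi$, due to Cosslett [5], converges at rate $n^{-1/3}$, and that the resulting AIWE is efficient under an entropy condition on the outcome model. Their bias calculation needs the outcome error to be $o_p(n^{-1/6})$. They also pointed out two costs. The regression has to be modeled with care, and the likelihood is expensive to maximize when there are many covariates.

We show that these two costs are linked. Let the working model have $L_2$ error at most $n^{-a}$. For bounded outcomes, $1/4\le\pi\le3/4$ and covariates of finite precision, we prove the following bounds, in which factors polynomial in the dimension, the precision and $\log n$ are suppressed.

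| Computation | $0\le a<1/4$ | $a>1/4$ |
|---|---|---|
| Unlimited | $n^{-1/2}$ attained | $n^{-1/2}$ attained |
| Polynomial time | $n^{-(1+2a)/3}$ attained; no exponent above $2(1+a)/5$ if LWE is hard | $n^{-1/2}$ attained |

The lower bound is the main contribution. It applies to every polynomial-time estimator, whether or not that estimator fits a propensity score, and model (1) is exactly correct in the hard instances. With no outcome model, it says that leaving the link unspecified lowers the attainable exponent from $1/2$ to at most $2/5$.

Later work on isotonic propensity scores has kept conditions on the outcome or the link. Liu and Qin [6] analyze matching under additional regularity assumptions. Van der Laan et al. [7] prove efficiency after isotonic calibration under an $o_p(n^{-1/6})$ outcome rate and a product condition. Product rates are known to be optimal when both nuisance functions are only assumed to lie near pilot estimates [8, 9]. Those lower bounds are information-theoretic, and the first row of the table shows that no such argument can exclude the root-$n$ rate under (1).

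In learning theory, the standard polynomial-time guarantees for the regression function in (1) assume a Lipschitz link [10, 11] or a special design, such as a Gaussian one [12]. We need a guarantee with neither assumption, and prove one. Diakonikolas et al. [13] found a quadratic gap in sample size for learning noisy halfspaces with statistical query algorithms, and lattice-based hardness is known for other noise models [14, 15]. These results concern learning a whole function. They do not imply that a single mean is hard to estimate, since $\mu$ can be estimated much more accurately than $\pi$.

Section 2 constructs the estimators. Section 3 states the upper and lower bounds, and Section 4 explains the hard instances. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2. Estimation Methods for $\pi(\cdot)$ and $\mu$

The working model is a fixed function $\tilde\psi$ with values in $[-1,1]$, for example one fitted to independent data. Its values at the sample points are supplied to the estimator. For integers $d,b\ge1$ and $0<\delta\le1$, let $\mathcal P(d,b,\delta)$ consist of the pairs $(P,\tilde\psi)$ such that

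1. $X$ lies in the grid $\{-2^b,\dots,2^b\}^d$, with an arbitrary distribution;
2. model (1) holds and $1/4\le\pi(X)\le3/4$;
3. $|Y|\le1$, and $Y$ is independent of $\Delta$ given $X$;
4. $\|\tilde\psi-\psi\|_{2,P}\le\delta$.

The choice $\tilde\psi=0$, $\delta=1$ corresponds to having no outcome model. *Polynomial time* means time polynomial in the length of the input, with an exponent that does not depend on $d$ or $b$. Throughout, $n\ge2$, $L=d+b+\log n$ and $\pi_i=\pi(X_i)$.

### 2.1. Estimation Method for $\pi$

The AIWE needs fitted values only at the sample points. We obtain them by bisection on the range of $\pi$. All ties in selection are broken by the smallest index.

**Stage 1 (split a nonempty index set $S$).** This stage finds two subsets, one with mostly lower scores than the other.

(a) Put $\tilde X_i=(1,X_i^T)^T$ and $M_S=\sum_{i\in S}\tilde X_i\tilde X_i^T$. The leverage of $i$ is $\tilde X_i^TM_S^+\tilde X_i$, where $+$ denotes the Moore–Penrose inverse. Let $\kappa(S)$ be $|S|$ times the largest leverage. Repeatedly delete a point of largest current leverage until $\lceil|S|/2\rceil$ points remain. Among the sets visited, let $S^\circ$ minimize $\kappa$. Write

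$$m=|S^\circ|,\qquad \kappa=\kappa(S^\circ),\qquad z_i=(m/\kappa)^{1/2}(M_{S^\circ}^+)^{1/2}\tilde X_i .$$

(b) Start from $w_1=0$. For $t=1,\dots,m$, let $g^t$ be the isotonic regression of $\Delta_i$ on $w_t^Tz_i$ over $S^\circ$. It is computed by the pool-adjacent-violators algorithm (PAVA), with equal abscissas pooled. Set

$$G_t=m^{-1}\sum_{i\in S^\circ}(\Delta_i-g_i^t)z_i,\qquad w_{t+1}=w_t+G_t .$$

By Carathéodory's reduction, write $m^{-1}\sum_tG_t$ as a convex combination of at most $d+2$ of the $G_t$. Let $g$ be the fit with the largest coefficient.

(c) Let $r=\lceil m/(8\kappa)\rceil$. Let $\gamma^-$ and $\gamma^+$ be the $r$th smallest and $r$th largest of the $g_i$. Return $(S^-,S^+)$, the first $r$ indices of $\{i:g_i\le\gamma^-\}$ and of $\{i:g_i\ge\gamma^+\}$, respectively.

**Stage 2 (compare a set with a level $\tau$).** Repeat the following round until every point has a label.

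(a) Split the unlabeled set into $(A,A')$, and split $A$ into $(R_1,R_2)$. Let $R_3$ be the first $|R_1|$ indices of $A'$.

(b) If the mean of $\Delta_i$ over $R_2$ is at least $\tau$, label $R_3$ *high*. Otherwise label $R_1$ *low*.

**Stage 3 (bisection).** Assign the interval $[1/4,3/4]$ to the whole sample. Given a set and its interval, apply Stage 2 at the midpoint. Assign the upper half of the interval to the high points and the lower half to the low points. Continue to depth $J=\lceil(\log_2n)/3\rceil$, and let $\hat\pi_i$ be the midpoint of the final interval of $i$.

The trimming in Stage 1(a) follows the outlier removal of [16, 17]. The iteration in Stage 1(b) is the Isotron of Kalai and Sastry [10], and we analyze it through the quantity that Hu, Tian and Yang [18] call the omnigap.

**Theorem 1** *The algorithm is deterministic and runs in polynomial time. There is a universal constant $C$ such that, on $\mathcal P(d,b,\delta)$,*

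$$E\Big\{\frac1n\sum_{i=1}^n|\hat\pi_i-\pi_i|^{3/2}\Big\}\le CL^{16}n^{-1/2}.$$

### 2.2. Estimation Methods for $\mu$

Our polynomial-time estimator is the AIWE

$$\hat\mu=\frac1n\sum_{i=1}^n\Big[\tilde\psi(X_i)+\frac{\Delta_i\{Y_i-\tilde\psi(X_i)\}}{\hat\pi_i}\Big]. \tag{2}$$

As a benchmark we use an exponential-time estimator that ignores $\tilde\psi$. It combines two known ideas: making residuals orthogonal to every candidate inverse score [19], and defensive forecasting [20].

Let $\mathcal F$ consist of the functions $\pm1_H$ on the grid, where $H$ is a halfspace, and put $\eta=\{\log|\mathcal F|/(2n)\}^{1/2}$. For $i=1,\dots,n$ in turn, set $m_i=1$ if

$$\sum_{f\in\mathcal F}f(X_i)\exp\Big\{\eta\sum_{j<i}f(X_j)\Delta_j(Y_j-m_j)\Big\}\ge0,$$

and $m_i=-1$ otherwise. The benchmark is $\check\mu=n^{-1}\sum_im_i$.

## 3. Accuracy Required of the Working Model

Let $\phi=\psi(X)+\Delta\{Y-\psi(X)\}/\pi(X)-\mu$ be the efficient influence function, and let $\mathbb P_n$ be the empirical measure.

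**Theorem 2** *There is a universal constant $C$ such that, on $\mathcal P(d,b,\delta)$,*

*(a) $E|\check\mu-\mu|\le Cd\,(b/n)^{1/2}$;*

*(b) $E|\hat\mu-\mu-\mathbb P_n\phi|\le CL^{11}\{(\delta^2/n)^{1/3}+n^{-3/4}\}$.*

Thus, if $\delta=n^{-a}$ with $a>1/4$ and $d+b$ is at most a sufficiently small power of $n$, then $\hat\mu$ has the efficient expansion $\mu+\mathbb P_n\phi+o_p(n^{-1/2})$.

The converse uses Condition L in the Appendix. It states that noisy linear equations modulo one cannot be distinguished from pure noise in polynomial time, and it follows from the standard LWE assumption.

**Theorem 3** *Assume Condition L. Let $0\le a<1/4$ and $\epsilon>0$, and let $\bar\mu$ be any polynomial-time estimator, possibly randomized. For infinitely many $n$ there are $d,b$ with $d+b\le n^\epsilon$, and a pair $(P,\tilde\psi)\in\mathcal P(d,b,n^{-a})$ with $\tilde\psi=0$, such that*

$$P\big(|\bar\mu-\mu|\ge n^{-2(1+a)/5-\epsilon}\big)\ge1/3 .$$

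Call an estimator *root-$n$ at accuracy $a$* if there are constants $C_1,C_2$ such that its mean absolute error on $\mathcal P(d,b,n^{-a})$ is at most $C_1(d+b)^{C_2}n^{-1/2}$ for all $n,d,b$.

**Corollary 1** *An estimator that is root-$n$ at accuracy $a$ exists for every $a\ge0$. A polynomial-time one exists if $a>1/4$. Under Condition L, no polynomial-time one exists if $a<1/4$.*

At $a=1/4$, Theorem 2(b) gives the root-$n$ rate up to logarithms.

**Remark 1** The entropy condition of [4] yields $a=1/(2+\alpha)$ for some $\alpha<2$, that is, $a>1/4$. This looks stronger than necessary, because their bias calculation uses only $a>1/6$. Corollary 1 shows that it is the right range for polynomial-time estimators.

**Remark 2** Suppose that an estimator of $\pi$ could be computed and evaluated in polynomial time and had $L_2$ risk $C_1(d+b)^{C_2}n^{-e}$ with $e>1/4$. Clip it to $[1/4,3/4]$ and use it in a sample-split AIWE. The result would be root-$n$ at some accuracy $a<1/4$, which Condition L excludes. So the rate $n^{-1/3}$ of [4, Theorem 1] cannot be attained in polynomial time with constants polynomial in $d$ and $b$.

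**Remark 3** The same threshold holds for the average treatment effect when both arms have working models of accuracy $n^{-a}$. For the upper bounds, $1-\pi$ satisfies (1) with index $-\beta$. For the lower bound, take the control response to be zero.

## 4. Structure of the Hard Instances

This section is informal. The population is divided into $K$ observed clusters, which occupy disjoint ranges of the index. The link can therefore be chosen separately in each cluster, with a rise of order $1/K$. We suppress factors polynomial in $d$.

In certain *active* clusters, both $\pi$ and $\psi$ change on a thin slab of probability $p=\delta^2$ around a secret hyperplane. This creates confounding of size $p/K$, while $\|\psi\|_2\le\delta$. LWE conceals the slab.

Monotonicity, however, forces a gentle trend of size $p/K$ toward the slab. Pooling this trend over clusters would reveal the secret. We therefore add clusters with the opposite trend, and encode the direction of the trend in a cluster-level covariate that can be read only with the secret.

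An analyst could still add up the *squares* of the estimated trends. The signal-to-noise ratio of that statistic is $K^{1/2}(n/K)(p/K)^2$, which is small once $K\gg(np^2)^{2/5}$. The undetected confounding is then about $p^{1/5}n^{-2/5}=(\delta/n)^{2/5}$.

The difficulty is that the two concealments depend on each other. Knowing the slab reveals the directions of the trends, and knowing those directions reveals the slab. We use one secret for both, and generate the whole data set without knowing it. The tool is the shifting identity behind the key-dependent security of LWE encryption [21]. Selecting Gaussian vectors by their LWE phase comes from [22, 23]. Blurring all but the central slab is related to the construction in [14], and the chi-squared bound for random perturbations is Ingster's method [24].

## 5. Concluding remarks

Under (1), with bounded outcomes and strict overlap, the data contain enough information to estimate $\mu$ at the root-$n$ rate without an outcome model. If LWE is hard, that information cannot always be extracted in polynomial time. A working model removes the obstacle when its error exponent exceeds $1/4$, and fails to remove it when the exponent is smaller.

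The lower bound is a worst-case statement in which $d$ grows slowly with $n$. It does not exclude root-$n$ estimation for fixed $d$, or for smooth links and regular designs. The powers of $L$ in our upper bounds are large and have not been optimized, so estimator (2) locates the threshold but is not yet a practical recommendation. For $a<1/4$ we have placed the best polynomial-time exponent between $(1+2a)/3$ and $2(1+a)/5$. Its exact value remains open.

## Appendix: Proofs of Theorems

### Technical Conditions

Only Theorem 3 and its consequences use the following condition.

**Condition L.** Fix any integer $A\ge1$. Let $v$ be uniform on $\{-1,1\}^k$. An *LWE sample* is $(x,Z)$, where $x$ is uniform on $[0,1)^k$ and $Z=v^Tx+e \bmod 1$, with independent $e\sim N(0,k^{-2A})$. In a *null sample*, $Z$ is uniform and independent of $x$. No randomized algorithm running in time polynomial in $k$ distinguishes a stream of LWE samples with a common $v$ from a stream of null samples with advantage at least $1/10$ for all large $k$.

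Condition L follows from the hardness of LWE with polynomial modulus-to-noise ratio [25], through the reductions to binary secrets [26, 27] and to continuous samples [23]. As usual in that literature, continuous variables are generated to polynomially many bits, with negligible effect.

### Preliminaries

The letters $C$ and $c_0$ denote positive universal constants that may change from line to line. Halfspaces may be open, closed, empty or the whole space. By Sauer's lemma they cut out at most $(N+1)^{d+1}$ subsets of any $N$ points in $\mathbb R^d$. We call these subsets *traces*.

We use two standard properties of an isotonic regression $g$ of $\Delta_i$ on $u_i$. The residuals sum to zero on each level set of $g$, and $\sum_i(\Delta_i-g_i)u_i\le0$.

### Proof of Theorem 1

Each round of Stage 2 labels at least one point, so there are at most $2nJ$ splits. The products $w_t^Tz_i$ are rational, and Carathéodory's reduction can be applied to the rational vectors $\sum_i(\Delta_i-g_i^t)\tilde X_i$. All PAVA values have denominators dividing $n!$. Hence the running time is polynomial.

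**Lemma 1** *In every split, $1\le\kappa(S^\circ)\le CL^3$.*

*Proof.* The leverages sum to the rank of $M_S$, which gives the lower bound. The upper bound is trivial if $|S|=1$.

For any nonempty set, $M_S$ is a positive semidefinite integer matrix. The product of its nonzero eigenvalues is therefore a positive integer, and it is at most $\{n(d+1)4^b\}^{d+1}\le e^{CL^2}$.

Deleting a point of leverage $\ell<1$ preserves the rank and multiplies this product by $1-\ell\le e^{-\ell}$. Deleting a point of leverage one lowers the rank, which happens at most $d$ times. The deleted leverages therefore sum to at most $d+(d+1)CL^2$. There are $\lfloor|S|/2\rfloor\ge|S|/3$ deletions, so one of them has leverage at most $CL^3/|S|$. ∎

It follows that each round of Stage 2 labels a fraction at least $c_0L^{-6}$ of the remaining points. One run of Stage 2 has at most $CL^7$ rounds.

*A uniform noise bound.* Condition on $X_1,\dots,X_n$ and put $\varepsilon_i=\Delta_i-\pi_i$. Given its input set, all sets formed in a round are determined by four traces and one bit. Any set formed by the algorithm is thus determined by its role in a round, its path in the bisection tree, and the records of at most $CL^8$ rounds along that path.

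Consequently, the family $\mathcal S$ of all sets that can be formed, over all values of the $\Delta_i$, has $\log|\mathcal S|\le CL^{10}$. Hoeffding's inequality shows that, with probability at least $1-1/n$,

$$\Big|\sum_{i\in S:\,X_i\in H}\varepsilon_i\Big|\le CL^5|S|^{1/2}\quad\text{for all }S\in\mathcal S\text{ and all halfspaces }H. \tag{3}$$

We work on this event.

**Lemma 2** *For every split of a set $S$ there is a number $\rho$ such that*

$$\sum_{i\in S^-}(\pi_i-\rho)_++\sum_{i\in S^+}(\rho-\pi_i)_+\le CL^9|S|^{1/2}.$$

*Proof.* Sums run over $S^\circ$ unless indicated. If $X_i^T\beta$ is constant on $S^\circ$, take $\rho$ to be the common value of $\pi_i$.

Otherwise let $\bar X$ be the mean of the $X_i$ over $S^\circ$. There is a unit vector $u$ in the span of the $z_i$ such that $s_i=u^Tz_i$ is a fixed positive multiple of $(X_i-\bar X)^T\beta$. Then $|s_i|\le\|z_i\|\le1$, $\sum s_i=0$ and $\sum s_i^2=m/\kappa$. With $\alpha=1/(2\kappa)$,

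$$\sum(s_i)_+=\sum(-s_i)_+\ge\alpha m. \tag{4}$$

Write $\pi_i=f(s_i)$ with $f$ nondecreasing, and take $\rho=f(0)$. Define

$$\zeta(\gamma)=\sup\big(\{-1\}\cup\{s\in[-1,1]:f(s)<\gamma\}\big).$$

This function is nondecreasing. For $s\in[-1,1]$, we have $f(s)\le\gamma$ if $s<\zeta(\gamma)$, and $f(s)\ge\gamma$ if $s>\zeta(\gamma)$. Hence every summand of

$$\mathcal E_t=\sum(\pi_i-g_i^t)\{s_i-\zeta(g_i^t)\}$$

is nonnegative.

Let $D=CL^5m^{1/2}$ be the bound (3) for $S^\circ$. A monotone function of a linear form with values in $[-1,1]$ equals $-1$ plus an integral of halfspace indicators of total weight two. Its sum against the $\varepsilon_i$ is therefore at most $3D$ in absolute value. By the first property of isotonic regression,

$$\mathcal E_t=m\,u^TG_t-\sum\varepsilon_is_i+\sum\varepsilon_i\zeta(g_i^t)\le m\,u^TG_t+6D.$$

The second property gives $w_t^TG_t\le0$. Since $\|G_t\|\le1$, we get $\|w_{m+1}\|^2\le m$, that is, $\|m^{-1}\sum_tG_t\|\le m^{-1/2}$. The selected fit $g$ has coefficient at least $1/(d+2)$ and all $\mathcal E_t$ are nonnegative. Its value $\mathcal E$ therefore satisfies

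$$\mathcal E\le(d+2)(m^{1/2}+6D). \tag{5}$$

Put $\gamma=\gamma^-$. Divide $\{i:g_i\le\gamma\}$, which contains $S^-$, into the part $Q_1$ where $\zeta(g_i)<-\alpha/4$ and the rest, $Q_2$.

On $Q_1$ we have $g_i\le\rho$, and $\pi_i>\rho$ forces $s_i>0$. Thus $\sum_{Q_1}(\pi_i-\rho)_+\le4\mathcal E/\alpha$.

Suppose that $Q_2$ is nonempty, and put $q=f(-\alpha/2)\le\rho$. Then $\zeta(\gamma)\ge-\alpha/4$ and $\gamma\ge q$. Let $V=\{i:g_i\ge\gamma,\ s_i\le-\alpha/2\}$. Fewer than $\alpha m/4$ points have $g_i<\gamma$, so (4) gives

$$\sum_V|s_i|\ge\alpha m-\alpha m/2-\alpha m/4=\alpha m/4 .$$

Each $i\in V$ contributes at least $(\gamma-q)|s_i|/2$ to $\mathcal E$. Therefore $m(\gamma-q)\le8\mathcal E/\alpha$.

The set $Q_2$ is a union of level sets of $g$ and a difference of nested traces. Hence

$$\sum_{Q_2}(\pi_i-q)=\sum_{Q_2}(g_i-q)-\sum_{Q_2}\varepsilon_i\le8\mathcal E/\alpha+2D .$$

On $Q_2$ we have $g_i\ge q$, and $\pi_i<q$ forces $s_i<-\alpha/2$. Thus $\sum_{Q_2}(q-\pi_i)_+\le4\mathcal E/\alpha$. Adding these bounds and using $q\le\rho$, we obtain

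$$\sum_{S^-}(\pi_i-\rho)_+\le16\mathcal E/\alpha+2D .$$

Reversing all orders gives the same bound for $S^+$. Lemma 1 and (5) complete the proof. ∎

*Stage 2.* Charge $(\tau-\pi_i)_+$ for a high label and $(\pi_i-\tau)_+$ for a low label. Consider a round with unlabeled set $S$. Let $\rho$ and $\rho'$ be the numbers in Lemma 2 for its first and second splits. Put $r=|R_1|=|R_2|=|R_3|$. Let $e=CL^9|S|^{1/2}$ bound both the errors in Lemma 2 and $|\sum_{R_2}\varepsilon_i|$.

If $R_3$ is labeled high, then, because $R_2\subset A$,

$$r\tau\le\sum_{R_2}\Delta_i\le r\rho+2e .$$

The charge is at most $\sum_{R_3}(\rho-\pi_i)_++r(\tau-\rho)_+\le3e$.

If $R_1$ is labeled low, then $r\tau>\sum_{R_2}\Delta_i\ge r\rho'-2e$. The charge is at most $\sum_{R_1}(\pi_i-\rho')_++r(\rho'-\tau)_+\le3e$.

The unlabeled set shrinks by a factor of at most $1-c_0L^{-6}$ per round. The total charge for a run on a set $S$ is therefore at most $CL^{15}|S|^{1/2}$.

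*Stage 3.* Let $I_j(i)$ be the interval of $i$ at depth $j$, which has length $2^{-j-1}$. A bisection increases the distance from $\pi_i$ to its interval by at most the charge of $i$. At depth $j$ there are at most $2^j$ disjoint sets, so the Cauchy–Schwarz inequality gives

$$\sum_i\operatorname{dist}\{\pi_i,I_j(i)\}\le CL^{15}\sum_{l<j}(2^ln)^{1/2}\le CL^{15}(2^jn)^{1/2}.$$

If $|\hat\pi_i-\pi_i|>2^{-j}$, this distance exceeds $2^{-j-1}$. At most $CL^{15}2^{3j/2}n^{1/2}$ points have such an error. Hence

$$\sum_i|\hat\pi_i-\pi_i|^{3/2}\le n2^{-3J/2}+\sum_{j=1}^J2^{-3(j-1)/2}\,CL^{15}2^{3j/2}n^{1/2}\le CL^{16}n^{1/2}.$$

The failure of (3) adds at most one to the expectation of this sum. This proves Theorem 1. ∎

### Proof of Theorem 2

(a) Put $r_i(f)=f(X_i)\Delta_i(Y_i-m_i)\in[-2,2]$ and $\Phi_i=\sum_f\exp\{\eta\sum_{j\le i}r_j(f)\}$. Since $|Y_i|\le1$, the choice of $m_i$ makes the mean of $r_i(f)$ under the current exponential weights nonpositive. Hoeffding's lemma gives $\Phi_i\le\Phi_{i-1}e^{2\eta^2}$. Therefore

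$$\max_f\sum_ir_i(f)\le2(2n\log|\mathcal F|)^{1/2}\le Cd(bn)^{1/2},$$

where the last step is Sauer's lemma on the grid.

By (1), $1/\pi=\int_0^41\{1/\pi>u\}\,du$ is an integral of halfspace indicators. It follows that $|\sum_i\Delta_i(Y_i-m_i)/\pi_i|\le Cd(bn)^{1/2}$.

The value $m_i$ depends only on $X_i$ and earlier observations. Hence the terms $m_i+\Delta_i(Y_i-m_i)/\pi_i-\mu$ are bounded martingale differences, and their sum has mean absolute value at most $Cn^{1/2}$. Part (a) follows.

(b) Write $u_i=1/\hat\pi_i-1/\pi_i$ and $q_i=\tilde\psi(X_i)-\psi(X_i)$. Then

$$\hat\mu-\mu-\mathbb P_n\phi=\frac1n\sum u_i\Delta_i\{Y_i-\psi(X_i)\}+\frac1n\sum\Big(1-\frac{\Delta_i}{\pi_i}\Big)q_i-\frac1n\sum\Delta_iu_iq_i .$$

We have $|u_i|\le16|\hat\pi_i-\pi_i|$, and the $u_i$ do not depend on the responses. Given all $(X_i,\Delta_i)$, the first term is an average of independent centered variables. By Theorem 1 its mean absolute value is at most $CL^8n^{-3/4}$.

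The second term is an average of independent centered variables, with mean absolute value at most $C\delta n^{-1/2}$.

For the third term, $E|q_i|^3\le2\delta^2$. Hölder's inequality with exponents $3/2$ and $3$ bounds its mean absolute value by $C(L^{16}n^{-1/2})^{2/3}\delta^{2/3}$. Part (b) follows. ∎

### Proof of Theorem 3

The classes shrink as $a$ increases. After increasing $a$ slightly and reducing $\epsilon$, we may assume that $a\in(0,1/4)$ is rational. Fix an integer $N\ge\max(100,10/\epsilon,5/a)$. For large $k$, set

$$n=k^N,\qquad p=n^{-2a},\qquad K=\lceil k^6(np^2)^{2/5}\rceil,\qquad h=\frac1{8K},\qquad \Lambda=k^5p,$$

and $\tau_c=1/4+(4c-2)h$ for $c=1,\dots,K$. Then $n^{-1/2}\le p\le k^{-10}$ and $k^6\le K\le n^{1/2}$. We use Condition L with noise standard deviation $n^{-4}$. All limits are taken as $k\to\infty$.

Let $\langle z\rangle$ be the distance from $z$ to the nearest integer, and put $B(z)=(1-\langle z\rangle/p)_+$. This function is periodic, is $1/p$-Lipschitz, and has mean $p$ over a period. For $W\sim N(0,kI_k)$, let $R=\|W\|$, so that $ER\le k$. Define the even function

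$$F(t)=E\,B(Rt).$$

**Lemma 3** *For large $k$, $F(t)-\Lambda t^2$ is nonincreasing on $[0,\infty)$.*

*Proof.* On $[0,\infty)$ write $B=B_0+B_1$, where $B_0(u)=(1-u/p)_+$. The function $E\,B_0(Rt)$ is nonincreasing. The remainder $B_1$ consists of peaks of area $p$ at the positive integers, so $\int B_1(u)u^{-3}du\le Cp$.

The density $f$ of $R$ satisfies $f(r)+rf'(r)=(k-r^2/k)f(r)$. Also $r^jf(r)\le Ck^j$ for $j=3,5$, because $r^jf(r)/ER^j$ is the density of $k^{1/2}\chi_{k+j}$. Hence, with $r=u/t$,

$$\Big|\frac{\partial}{\partial t}\frac{f(u/t)}t\Big|=\frac t{u^3}\,r^3|f(r)+rf'(r)|\le\frac{Ck^4t}{u^3}.$$

Integrating against $B_1(u)$ shows that the derivative of $E\,B_1(Rt)$ is at most $Ck^4pt\le2\Lambda t$. ∎

*Step 1: shifted samples.* For a known vector $y\in\mathbb R^k$, define the procedure $\mathrm{Query}(y)$ as follows. Take a fresh sample $(x,Z)$. Draw $W$ from $N(0,kI_k)$ conditioned on $W\equiv x-y \pmod 1$, and return $(W,Z)$.

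The vector $x-y \bmod 1$ is uniform whatever $y$ is. By Poisson summation, $N(0,kI_k)$ modulo one is within $O(ke^{-k})$ of uniform in total variation. We make only polynomially many queries, so in the LWE case we may treat $W$ as exactly Gaussian and independent of $y$. Since $v$ has integer entries,

$$Z=v^TW+v^Ty+e \pmod 1. \tag{6}$$

In the null case, $Z$ is uniform and independent of $(W,y)$.

*Step 2: the simulated data.* Draw a uniform sign $\omega$. For each cluster $c$, call $\mathrm{Query}(0)$ until $\langle Z\rangle\le n^{-3}$, and let $W_c$ be the accepted vector. Independently draw $\rho_c$ uniformly from $[1,2]$, indices $i_c,j_c$ uniformly from $\{1,\dots,k\}$, and uniform signs $s_c,s_c'$. With $\mathbf e_i$ the coordinate vectors, put

$$g_c=s_c\mathbf e_{i_c}+s_c'\mathbf e_{j_c},\qquad A_c=\rho_cW_c+n^{-2}g_c .$$

Generate each of the $n$ observations as follows. Draw $c$ uniformly from $\{1,\dots,K\}$ and $\lambda,\lambda'$ uniformly from $[0,1]$. Let $(W,Z)=\mathrm{Query}(\lambda W_c+\lambda'g_c)$ and $U=W/\|W\|$. Draw $(\Delta,\Delta Y)$ from $\{(0,0),(1,1),(1,-1)\}$ with conditional means

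$$E\Delta=\tau_c+h\{B(Z)-p\}+h\Lambda k^2s_cs_c'U_{i_c}U_{j_c},\qquad E(\Delta Y)=\frac\omega8\{B(Z)-p\}. \tag{7}$$

Since $\Lambda k^2\le1$, the first mean lies in $[\tau_c-2h,\tau_c+2h]\subset[1/4,3/4]$. All three outcome probabilities are at least $1/16$.

Let $\bar A_c$ and $\bar U$ be $n^3A_c$ and $n^3U$ rounded to integer vectors. The covariate vector is

$$X=(c,\ \bar U\otimes\bar U,\ \bar A_c\otimes\bar A_c\otimes\bar U\otimes\bar U).$$

Abort if some cluster needs more than $n^4$ queries or some entry of an $\bar A_c$ exceeds $n^4$ in absolute value. This has probability $o(1)$. We may take $d=1+k^2+k^4$ and $b=\lceil14\log_2n\rceil$, so that $d+b\le n^\epsilon$. The simulation takes time polynomial in $k$ and does not use $v$.

In the null case, averaging over $Z$ in (7) shows that the data are independent of $\omega$. Steps 3–6 concern the LWE case.

*Step 3: two negligible changes.* Let $T_c=v^TW_c$, and let $z_c$ be the integer nearest to it. Put $y_c=s_cv_{i_c}$ and $y_c'=s_c'v_{j_c}$, so that $v^Tg_c=y_c+y_c'$. Given $v$, the variables $i_c,j_c,y_c,y_c'$ are independent and uniform. Call cluster $c$ *central* if $z_c=0$, and *active* if in addition $y_c+y_c'=0$.

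With probability $1-o(1)$, every noise term has $|e|\le n^{-3}$, and then $|T_c-z_c|\le2n^{-3}$ for all $c$. By (6), replacing $Z$ in (7) by

$$Z^\circ=v^TW+\lambda z_c+\lambda'(y_c+y_c') \pmod 1$$

changes the law of the data by $O(n\cdot n^{-3}/p)+o(1)=o(1)$ in total variation.

If $c$ is not active, one of the integers $z_c$ and $y_c+y_c'$ is nonzero, so $Z^\circ$ is uniform and independent of $W$. If $c$ is active, then $Z^\circ=Rt$ modulo one, where $t=v^TU$ and $R=\|W\|$ is independent of $U$. After averaging over $\lambda,\lambda'$ and $R$, we may thus replace $B(Z)-p$ in (7) by

$$1\{c\text{ active}\}\{F(t)-p\}.$$

The observations now depend on $W_c$ and $\rho_c$ only through $z_c$ and $A_c$.

Next we replace $A_c$ by

$$A_c^\circ=\rho_cW_c+1\{c\text{ central}\}\,n^{-2}(y_c+y_c')\,v/k. \tag{8}$$

To justify this, write $W_c=T_cv/k+G_c$. Acceptance depends only on $v^TW$ and the noise. Hence $G_c$ is independent of $T_c$ and is Gaussian on $v^\perp$, with variance $k$ in each direction. Condition on $v$, $T_c$ and $g_c$.

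Dropping the component of $n^{-2}g_c$ in $v^\perp$ is a Gaussian shift, which costs $O(n^{-2})$ in total variation. For a central cluster this gives (8).

For any other cluster, $|T_c|\ge1/2$, and what remains is $\rho'T_cv/k+\rho_cG_c$ with $\rho'=\rho_c+n^{-2}v^Tg_c/T_c$. Here $|\rho'-\rho_c|\le4n^{-2}$. Replacing $\rho_cG_c$ by $\rho'G_c$ costs $O(kn^{-2})$. Replacing the uniform variable $\rho'$ by $\rho_c$ then costs $O(n^{-2})$. Over all clusters, the cost is $O(Kkn^{-2})=o(1)$.

*Step 4: averaging the hidden variables.* Let $\mathcal V$ consist of $v$, $\omega$, all $(W_c,\rho_c)$, and the pairs $(y_c,y_c')$ of the central clusters. It determines every $A_c^\circ$ and which clusters are central or active.

Given $\mathcal V$, the remaining cluster variables are independent across clusters. Averaged over them, $k^2s_cs_c'U_{i_c}U_{j_c}$ equals $y_cy_c't^2$ in a central cluster and zero in any other. The averaged means are therefore

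$$\pi^\circ(c,t)=\begin{cases}\tau_c,&c\text{ not central},\\ \tau_c+h\Lambda t^2,&c\text{ central, not active},\\ \tau_c+h\{F(t)-p-\Lambda t^2\},&c\text{ active},\end{cases} \tag{9}$$

for $\Delta$, and $\omega1\{c\text{ active}\}\{F(t)-p\}/8$ for $\Delta Y$. Let $P^\circ$ be the law of one observation $(c,U,\Delta,\Delta Y)$ with these means. We show that, given $\mathcal V$, the data are close to an independent sample from $P^\circ$.

The actual mean of $\Delta$ is $\pi^\circ+\xi_c(U)$. The random function $\xi_c$ has mean zero at every $U$, and $|\xi_c|\le2h\Lambda k^2=k^7p/(4K)$. It changes the three outcome probabilities $(P_0,P_+,P_-)$ by $(-\xi_c,\xi_c/2,\xi_c/2)$.

Condition on the cluster memberships. With probability $1-o(1)$, every cluster has $n_c\le2n/K$ observations. Let $\xi_c'$ be an independent copy of $\xi_c$, and put

$$r_c=E_U\Big\{\xi_c\xi_c'\Big(\frac1{P_0}+\frac1{4P_+}+\frac1{4P_-}\Big)\Big\}.$$

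Then $Er_c=0$ and $|r_c|\le k^{14}p^2/K^2$. By the choice of $K$,

$$\sum_c(n_cr_c)^2\le4k^{28}n^2p^4/K^5\le4k^{-2}. \tag{10}$$

The chi-squared divergence $\chi_c^2$ of the data in cluster $c$ from their law under $P^\circ$ satisfies

$$1+\chi_c^2=E(1+r_c)^{n_c}\le E\{1+n_cr_c+(n_cr_c)^2\}=1+E(n_cr_c)^2 .$$

The clusters are independent, so by (10) the total divergence is at most $e^{4/k^2}-1=o(1)$.

Finally, replace $t$ in both means by $\bar t=v^T\bar U/n^3$. We have $|t-\bar t|\le kn^{-3}$, and $F$ is $k/p$-Lipschitz. Each outcome probability changes by $O(k^2n^{-5/2})=o(1/n)$. Both means are now functions of $X$, since they depend only on $c$ and $\bar t^{\,2}$.

Let $P_{\mathcal V}$ be the resulting law, completed by taking $Y\in\{-1,1\}$ independent of $\Delta$ given $X$. Its propensity score and regression are

$$\pi=\pi^\circ(c,\bar t),\qquad \psi=\frac{\omega\,1\{c\text{ active}\}\{F(\bar t)-p\}}{8\pi}. \tag{11}$$

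We have shown that $\omega$ and the simulated data are, up to $o(1)$ in total variation, distributed as follows: draw $\mathcal V$, and then draw $n$ independent observations from $P_{\mathcal V}$.

*Step 5: $P_{\mathcal V}$ belongs to the model.* Before acceptance, $v^TW\sim N(0,k^2)$. This density is at least $c_0/k$ on $[-1/2,1/2]$, and its periodization is at most two. The acceptance probability is a periodic function of $v^TW$. Each cluster is therefore active with probability at least $c_0/k$, independently of the others.

Since $K\ge k^6$, the following hold with probability $1-o(1)$:

- at least $c_0K/k$ clusters are active;
- $|T_c-z_c|\le2n^{-3}$ for all $c$;
- the entries of all $\bar A_c$, now obtained by rounding $n^3A_c^\circ$, are at most $n^4$ in absolute value.

Fix such a $\mathcal V$. Consider the index

$$Mc+\{(v^T\bar A_c)^2-n^2\}(v^T\bar U)^2,$$

which is linear in $X$. For $M$ large enough, the clusters occupy disjoint ranges of this index, in increasing order. By (9), $|\pi-\tau_c|\le2h$. Hence $\pi$ lies in $[1/4,3/4]$ and is nondecreasing across clusters.

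Within a cluster that is not central, $\pi$ is constant. In a central cluster, (8) gives $v^T\bar A_c=n(y_c+y_c')+O(k)$. If the cluster is not active, the expression in braces is positive, and the index and $\pi$ both increase with $\bar t^{\,2}$. If it is active, the index strictly decreases with $\bar t^{\,2}$, and $\pi$ is nonincreasing in $\bar t^{\,2}$ by Lemma 3. Thus (1) holds exactly.

Since $v^TW$ modulo one is within $O(e^{-k})$ of uniform,

$$E\{F(t)-p\}=O(e^{-k}),\qquad E|F(t)-p|\le3p,\qquad E\{F(t)-p\}^2\le p. \tag{12}$$

By (11), $\|\psi\|_2\le p^{1/2}/2+O(k^2n^{-5/2})\le n^{-a}$. Therefore $(P_{\mathcal V},0)\in\mathcal P(d,b,n^{-a})$.

*Step 6: the mean under $P_{\mathcal V}$.* For an active cluster, abbreviate $F=F(t)$ and $\pi^\circ=\pi^\circ(c,t)$. By (9),

$$E\frac{F-p}{\pi^\circ}=\frac{E(F-p)}{\tau_c}-\frac h{\tau_c}\,E\frac{(F-p)^2-\Lambda t^2(F-p)}{\pi^\circ}. \tag{13}$$

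If $|t|\le p/(2k)$, then $F(t)\ge1-|t|ER/p\ge1/2$. The variable $t/k^{1/2}$ has a symmetric unimodal density on $[-1,1]$, so this event has probability at least $p/(2k^{3/2})$. Hence $E(F-p)^2\ge p/(32k^{3/2})$.

Since $t^2\le k$, (12) gives $E\{\Lambda t^2|F-p|/\pi^\circ\}\le12k^6p^2\le12pk^{-4}$. Thus (13) is at most $-c_0hpk^{-3/2}$.

We now average over clusters and allow for the rounding error $O(k^2n^{-5/2})$. For large $k$,

$$-\omega\,\mu(P_{\mathcal V})\ge\frac{c_0\,p}{Kk^{5/2}}\ge k^{-9}p^{1/5}n^{-2/5}\ge n^{-2(1+a)/5-\epsilon}. \tag{14}$$

*Step 7: the test.* Suppose that the theorem fails for some $\bar\mu$. Then, for all large $k$ and every $(P,0)\in\mathcal P(d,b,n^{-a})$, its error is below the right side of (14) with probability greater than $2/3$.

Run $\bar\mu$ on the simulated data with $\tilde\psi=0$. Accept if the simulation did not abort and $\omega\bar\mu<0$. In the LWE case, Steps 3–6 show that the acceptance probability is at least $2/3-o(1)$. In the null case the data are independent of $\omega$, so it is at most $1/2$. The test runs in time polynomial in $k$ and has advantage at least $1/6-o(1)$. This contradicts Condition L. ∎

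### Proof of Corollary 1

The first claim is Theorem 2(a).

If $a>1/4$, then $(1+2a)/3>1/2$, so the powers of $\log n$ in Theorem 2(b) are absorbed. Together with $E|\mathbb P_n\phi|\le Cn^{-1/2}$, this gives the second claim.

Let $a<1/4$, and suppose that a polynomial-time estimator is root-$n$ at accuracy $a$. Markov's inequality bounds the probability in Theorem 3 by $C_1n^{(C_2+1)\epsilon+2(1+a)/5-1/2}$. Since $2(1+a)/5<1/2$, this tends to zero for small $\epsilon$, which is a contradiction. ∎
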